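\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\g}[1]{\langle #1\rangle}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\atanh}{atanh}

\title{Singular fields and Gaussian fluctuations of multi-overlaps\\ for dilute many-body ferromagnets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the multi-overlaps of a random ferromagnet fluctuate at a given external field. We study the mixed $p$-spin ferromagnet on a sparse Erd\H os--R\'enyi hypergraph, at any positive temperature and any density, along any subsequence of sizes on which the mean overlaps converge. The positive fields with infinite susceptibility form a closed set of Hausdorff dimension at most $1/2$. At every other positive field the multi-overlaps are jointly Gaussian on the scale $n^{-1/2}$, around a linearly stable solution of the cavity equation. Their thermal and quenched fluctuations are non-degenerate and asymptotically independent. No perturbation and no average over the field are needed. General ferromagnets can behave differently. For independent non-negative couplings of total variance $O(n)$, the field-averaged absolute deviation is $O(n^{-1/3})$, and there are dilute ferromagnets that attain this order on a whole interval of fields.
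\end{abstract}

\tableofcontents

\section{Introduction}

The cavity method describes a dilute spin system through the distribution of its local magnetizations. The moments of this distribution are the Gibbs means of the multi-overlaps $Q_k=n^{-1}\sum_i\sigma_i^{(1)}\cdots\sigma_i^{(k)}$, where the $\sigma^{(\alpha)}$ are independent replicas. In a replica symmetric phase all the $Q_k$ concentrate.

Barbier, Chan and Macris \cite{BCM} proved this concentration at all temperatures for ferromagnets with independent many-body couplings. They add a Poisson perturbation, integrate over its intensity and over the external field $h$, and bound the integrated variance by $O(n^{-1/8})$. Results for $Q_2$ in models with the Fortuin--Kasteleyn--Ginibre (FKG) property are in \cite{Cha15,IU}. The integral over $h$ cannot simply be dropped, because many-body interactions produce first-order transitions \cite{Franz}, also at positive field. But the integral hides the exceptional fields and says little about the others. This suggests the following question. \emph{Which fields have to be excluded, and what are the size and the law of the fluctuations at a field that is not excluded?}

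For two-body interactions the Griffiths--Hurst--Sherman (GHS) inequality excludes transitions at $h>0$, and the cavity solution is established in \cite{DM}. In that setting Giardin\`a, Giberti, van der Hofstad and Prioriello \cite{GGHP} proved a central limit theorem for the thermal fluctuations of $Q_1$. They treated the fluctuations due to the graph for configuration models with degrees at most two. Coja-Oghlan, Kaaser, Rolvien, Zakharov and Zampetakis \cite{CKRZZ} obtained the limit law of the pressure on Erd\H os--R\'enyi graphs. Limit theorems for $Q_1$ are also known for diverging degrees \cite{KLS} and for many-body models on the complete graph \cite{MSB,CR}. We know of no such theorem for sparse many-body models at low temperature. There the GHS, FKG and Lee--Yang theorems are unavailable, and the cavity equation may have several solutions.

We answer the question for the main example of \cite{BCM}, the mixed $p$-spin ferromagnet on a sparse Erd\H os--R\'enyi hypergraph, with $h>0$ and along subsequences on which the mean overlaps converge. If the limiting magnetization grows by less than $c\sqrt\delta$ across a window of width $2\delta$, then the cavity solution selected by the system is linearly stable throughout the window. The fields of infinite susceptibility therefore form a closed set of dimension at most $1/2$. At all other fields we prove a joint central limit theorem for the multi-overlaps, with respect to both the Gibbs measure and the hypergraph. We also show that such a theorem fails for general dilute ferromagnets, where the worst-case scale at a typical field is $n^{-1/3}$.

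The main step passes from stability on the limiting tree to decay of correlations on the finite hypergraph, without any uniqueness of the Gibbs measure. It rests on two consequences of the Griffiths--Kelly--Sherman (GKS) inequalities. First, in a positive field the ghost edges of the Edwards--Sokal coupling \cite{ES} are positively associated even when the spins are not, which makes Newman's covariance inequality \cite{New} available. Second, Ginibre's duplicated variables \cite{Gin} give a log-convexity property that controls derivatives of small correlations. We also borrow the cones of log-Lipschitz functions used for transfer operators \cite{Bal}, and the forms of Stein's method in \cite{Bol,Cha08}. Local approximation of add-one costs goes back to \cite{PY}, and correlated pairs of random graphs are used for the pressure in \cite{CKRZZ}. The square-root criterion is analogous to the mean-field bound of \cite{AB}.

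Section~\ref{sec:model} defines the model and states the results. Section~\ref{sec:proofs} contains the proofs for Erd\H os--R\'enyi hypergraphs. General ferromagnets are treated in the appendix.

\section{Ferromagnetic spin models and overlap fluctuations}\label{sec:model}

For $\sigma\in\{-1,1\}^n$ write $\sigma_X=\prod_{i\in X}\sigma_i$. A \emph{ferromagnet} has Hamiltonian
\begin{equation}\label{ham}
\mathcal H(\sigma)=-\sum_{X\subset\{1,\dots,n\}}J_X\sigma_X-h\sum_{i=1}^n\sigma_i,\qquad J_X\ge0,\quad h>0.
\end{equation}
The inverse temperature is absorbed in the couplings. We write $Z$ for the partition function, $\g{-}$ for the Gibbs mean of one or several independent replicas, $\g{f;g}=\g{fg}-\g f\g g$, and $\E$ for the mean over the couplings. With $m_i=\g{\sigma_i}$ we have $\g{Q_k}=n^{-1}\sum_i m_i^k$. The GKS inequalities state that $\g{\sigma_A}\ge0$ and $\g{\sigma_A;\sigma_{A'}}\ge0$. In particular $m_i$ is non-decreasing in $h$ and in every $J_X$.

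\medskip\noindent\textbf{The Erd\H os--R\'enyi model.} Fix a finite non-empty set $\cP\subset\{2,3,\dots\}$ and numbers $J_p,\gamma_p>0$ for $p\in\cP$. The hypergraph $G$ contains each set $X$ of size $p\in\cP$ independently with probability $\pi_X=\gamma_pn/\binom np$. We put $J_X=J_{|X|}$ if $X\in G$ and $J_X=0$ otherwise. Let $t_p=\tanh J_p$ and $t=\max_pt_p<1$.

\medskip
By Helly's theorem, every sequence of sizes has a subsequence along which
\[
q_k(h)=\lim\E\g{Q_k}
\]
exists for all $k\ge1$ and all $h>0$. We call such a subsequence \emph{admissible}. Along it the law of $m_1$ converges to the law $\nu_h$ on $[\tanh h,1]$ with moments $q_k(h)$. The laws $\nu_h$ increase stochastically with $h$. Write $M=q_1$. A field $h>0$ is \emph{regular} if the susceptibility is finite in the weak sense that
\[
\liminf_{\delta\downarrow0}\frac{M(h+\delta)-M(h-\delta)}{\delta}<\infty,
\]
and it is \emph{singular} otherwise.

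For a law $\nu$ on $[0,1]$, the cavity map $\cT_h\nu$ is the law of
\begin{equation}\label{cavity}
Y=\tanh\Big(h+\sum_{p\in\cP}\sum_{a=1}^{d_p}\atanh\Big(t_p\prod_{j=1}^{p-1}y_{p,a,j}\Big)\Big),
\end{equation}
where $d_p\sim\mathrm{Poi}(p\gamma_p)$ and $y_{p,a,j}\sim\nu$ are all independent. Its linearization is the positive operator on $C[0,1]$ given by
\begin{equation}\label{operator}
(\cL_{h,\nu}\psi)(y)=\sum_{p\in\cP}p(p-1)\gamma_p\,\E\big[\psi(F_p(y))F_p'(y)\big],\qquad F_p(y)=\frac{Y+\tau_py}{1+Y\tau_py}.
\end{equation}
Here $\tau_p$ is $t_p$ times a product of $p-2$ further independent samples of $\nu$. We abbreviate $\cL_h=\cL_{h,\nu_h}$ and denote its spectral radius by $\rho(h)$.

\begin{theorem}[Structure of the singular fields]\label{thm:singular}
Consider the Erd\H os--R\'enyi model along an admissible sequence, and let $I\subset(0,\infty)$ be a compact interval.
\begin{enumerate}
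\item[(i)] There is $c_0>0$, depending only on $I$ and the model, such that if $[h-\delta,h+\delta]\subset I$ and $M(h+\delta)-M(h-\delta)\le c_0\sqrt\delta$, then $M$ is continuously differentiable on $(h-\delta,h+\delta)$.
\item[(ii)] The set of singular fields is closed in $(0,\infty)$. Its intersection with $I$ can be covered by $O(\delta^{-1/2})$ intervals of length $\delta$, so its Hausdorff dimension is at most $1/2$.
\item[(iii)] At every regular field, $\nu_h=\cT_h\nu_h$, $\rho(h)<1$, and
\begin{equation}\label{susc}
M'(h)=\sum_{s\ge0}\int(1-y^2)\,(\cL_h^s1)(y)\,\nu_h(dy).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{theorem}[Thermal and quenched central limit theorem]\label{thm:clt}
Consider the Erd\H os--R\'enyi model along an admissible sequence. Let $h>0$ be regular and fix $\bar k\ge1$. There are positive definite $\bar k\times\bar k$ matrices $\Sigma^{\rm th}$ and $\Sigma^{\rm dis}$, determined by the model, $h$ and $\nu_h$, such that the following hold.
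\begin{enumerate}
\item[(i)] The Gibbs law of $\sqrt n\,(Q_k-\g{Q_k})_{k\le\bar k}$ converges weakly, in probability, to $\mathcal N(0,\Sigma^{\rm th})$. Its covariance matrix converges in $L^1$ to $\Sigma^{\rm th}$, and $\Sigma^{\rm th}_{11}=M'(h)$.
\item[(ii)] The vector $\sqrt n\,(\g{Q_k}-\E\g{Q_k})_{k\le\bar k}$ converges in law to $\mathcal N(0,\Sigma^{\rm dis})$, with convergence of covariances.
\item[(iii)] $\E\g{Q_k}=q_k(h)+O(1/n)$ for every $k$.
\end{enumerate}
Consequently the vectors in (i) and (ii) are asymptotically independent, and under $\E\g{-}$ the vector $\sqrt n\,(Q_k-q_k(h))_{k\le\bar k}$ converges in law to $\mathcal N(0,\Sigma^{\rm th}+\Sigma^{\rm dis})$.
\end{theorem}

\noindent\textbf{Remark:} We do not determine which stable solution the system selects, and we do not prove that it is the same for all admissible sequences. When $\cP=\{2\}$ the cavity equation has a unique solution on $[0,1]$ \cite{DM} and $M$ is concave by GHS. In that case the full sequence is admissible and every $h>0$ is regular. For $\cP=\{3\}$ singular fields do occur, as shown at the end of the appendix. We do not know whether there can be infinitely many of them.

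\medskip
Averaging over the field, as in \cite{BCM}, removes the subsequence.

\begin{corollary}[Statement along the full sequence]\label{cor:full}
In the Erd\H os--R\'enyi model fix $k\ge 1$ and a bounded interval $I\subset(0,\infty)$. Let $s_n(h)^2=\E\g{(Q_k-\E\g{Q_k})^2}$ and let $\mathsf N$ be the standard normal distribution function. Then
\[
\lim_{n\to\infty}\int_Idh\,\sup_x\big|\E\g{\mathbf 1\{Q_k-\E\g{Q_k}\le xs_n(h)\}}-\mathsf N(x)\big|=0,
\]
and $\lim_{R\to\infty}\limsup_{n\to\infty}\mathrm{Leb}\{h\in I:ns_n(h)^2\notin[1/R,R]\}=0$.
\end{corollary}

Indeed, if either claim failed along some sequence, we could pass to an admissible subsequence. There Theorem~\ref{thm:clt} applies at almost every $h$, and dominated convergence gives a contradiction.

The last theorem shows that these conclusions do not follow from the hypotheses of \cite{BCM} alone. Its exponent is the one familiar from cube-root asymptotics in statistics \cite{KP}.

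\begin{theorem}[A cube-root law for general ferromagnets]\label{thm:cube}
Let the $J_X\ge0$ in \eqref{ham} be independent, with $\sum_X\Var(J_X)\le C_Pn$. Then
\[
\int_0^1dh\,\E\g{|Q_k-\E\g{Q_k}|}\le3(k^2C_P/n)^{1/3}+(k/n)^{1/2}.
\]
The exponent $1/3$ cannot be improved. There are such models, with $O(n)$ interactions on at most three spins each, a fixed interval $I\subset(0,1)$ of positive length, and $c>0$, such that for all large $n$ and all $h\in I$,
\[
\sup_x\Prob\big(|\g{Q_1}-x|<cn^{-1/3}\big)\le2/3.
\]
\end{theorem}

\section{Proofs for the Erd\H os--R\'enyi model}\label{sec:proofs}

We fix an admissible sequence and take $n$ large. The constants $c,C>0$ depend on the model and on a compact interval containing the field. From Section~\ref{sec:decay} on they may depend on the regular field $h$ itself.

\subsection{Preliminary remarks}

The two lemmas of this subsection hold for every ferromagnet \eqref{ham}. Put
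\[
K_{ij}=\g{\sigma_i;\sigma_j}\in[0,1],\qquad \chi_i=\sum_jK_{ij}=\partial_hm_i,\qquad c_A=\g{\sigma_A}-\prod_{i\in A}m_i\in[0,1].
\]
A random vector $x$ is \emph{associated} if any two increasing functions of it are non-negatively correlated. In that case Newman's inequality \cite{New} holds:
\begin{equation}\label{newman}
|\Cov(f(x),g(x))|\le\sum_{i,j}\|\partial_if\|_\infty\|\partial_jg\|_\infty\Cov(x_i,x_j).
\end{equation}
It follows from the fact that $\sum_i\|\partial_if\|_\infty x_i\pm f$, and the analogous functions for $g$, are increasing.

\begin{lemma}[A covariance inequality without FKG]\label{lem:cov}
Let $f,g$ be real functions of disjoint sets of spins, written as multilinear polynomials. Let $\|\cdot\|$ be the supremum norm on $[-\Lambda,\Lambda]^n$, where $\Lambda=\coth h$. Then
\[
|\g{f;g}|\le\sum_{i,j}\|\partial_if\|\,\|\partial_jg\|\,K_{ij}.
\]
\end{lemma}

\begin{proof}
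Let $\lambda=1-e^{-2h}$. Given $\sigma$, let the $\omega_i\in\{0,1\}$ be independent with means $\lambda\mathbf 1\{\sigma_i=1\}$. Since $e^{h\sigma_i}(1-\lambda\mathbf 1\{\sigma_i=1\})=e^{-h}$, the probability that $\omega=\mathbf 1_A$ is proportional to
\[
(e^{2h}-1)^{|A|}\,\Prob_0(\sigma\equiv1\text{ on }A),
\]
where $\Prob_0$ is the Gibbs measure at $h=0$. By GKS, $\Prob_0(\sigma_i=1\mid\sigma\equiv1\text{ on }A)$ increases with $A$. This is the FKG lattice condition for $\omega$, so $\omega$ is associated \cite{FKG}.

Given $\sigma$, the variables $x_i=2\omega_i/\lambda-1\in\{-1,\Lambda\}$ are independent with means $\sigma_i$. As $f$, $g$ and $fg$ are multilinear, $\g{f;g}=\Cov(f(x),g(x))$. Likewise $\Cov(x_i,x_j)=K_{ij}$ for $i\ne j$. Now apply \eqref{newman}.
\end{proof}

In particular $\g{\sigma_A;\sigma_j}\le\Lambda^{|A|}\sum_{i\in A}K_{ij}$ for $j\notin A$. Removing the spins of $A$ one at a time gives the first bound below, and summing over $j$ gives the second:
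\begin{equation}\label{cA}
c_A\le\Lambda^{|A|}\sum_{i\ne j\in A}K_{ij},\qquad|\partial_hc_A|\le|A|+\Lambda^{|A|}\sum_{i\in A}\chi_i.
\end{equation}
The next lemma gives a different bound on the derivative, which is useful when $c_A$ is small.

\begin{lemma}[Derivatives of small correlations]\label{lem:log}
Let $(f,a)$ be $(m_i,1)$ or $(c_A,|A|)$. For $s>0$ put $\Omega=he^s\g{Q_1}_{he^s}-he^{-s}\g{Q_1}_{he^{-s}}$, where the subscript is the field. Then
\[
h|\partial_hf|\le an\Omega f+s^{-1}f\ln(1/f).
\]
\end{lemma}

\begin{proof}
Expanding the exponentials shows that $Z$ and $Z_A=Z\g{\sigma_A}$ are power series in $h$ with non-negative coefficients. So is
\[
ZZ_{A\triangle A'}-Z_AZ_{A'}=\sum_{\tau,\sigma\in\{-1,1\}^n}(1-\tau_{A'})\,\sigma_A\sigma_{A'}\exp\Big(\sum_XJ_X(1+\tau_X)\sigma_X+h\sum_i(1+\tau_i)\sigma_i\Big).
\]
For $A=\{i_1,\dots,i_a\}$ and $A_l=\{i_1,\dots,i_l\}$ we have
\[
Z^ac_A=\sum_{l=2}^aZ^{l-2}\big(ZZ_{A_l}-Z_{A_{l-1}}Z_{\{i_l\}}\big)\prod_{l'>l}Z_{\{i_{l'}\}}.
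\]
Thus $Z^af$ has non-negative coefficients in both cases. Either $f\equiv0$, or $u\mapsto\ln f(he^u)+a\ln Z(he^u)$ is convex. In the second case its derivative at $0$ lies between its difference quotients on $[-s,0]$ and $[0,s]$. The claim follows because $f\le1$ and the derivative of $\ln Z(he^u)$ is the increasing function $nhe^u\g{Q_1}_{he^u}$.
\end{proof}

\subsection{The cavity equation}

Let $G_N$ be the hypergraph induced by $G$ on $N$ of its vertices. It keeps the edge probabilities $\pi_X$ of the system of size $n$.

\begin{lemma}[Concentration at a fixed field]\label{lem:apriori}
Let $M$ be continuous at $h$, and fix $k\ge1$ and $\varepsilon>0$. There is $c'>0$ such that for $n-\sqrt n\le N\le n$, with probability at least $1-e^{-c'n}$, the model on $G_N$ satisfies
\[
|\g{Q_k}-q_k(h)|\le\varepsilon,\qquad\chi_i\le\varepsilon n,\qquad|\partial_hc_A|\le\varepsilon(|A|nc_A+1)\qquad\text{for all }i,A.
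\]
\end{lemma}

\begin{proof}
Increments of $q_k$ are at most $k$ times those of $M$, so $q_k$ is continuous at $h$. Let $H=\int_h^{h+\delta}\sum_im_i^k\,dh'$. Adding an edge raises every $m_i$. It therefore changes $H$ by at most $k$ times the change in $\ln Z(h+\delta)-\ln Z(h)$, which is at most $2\max_pJ_p$.

Passing from $G$ to $G_N$ removes $O(\sqrt n)$ vertices and, on average, $O(\sqrt n)$ edges. Hence $\E H/N\to\int_h^{h+\delta}q_k$. The edge-exposure martingale of $H$ has bounded increments and total conditional variance $O(n)$. By Bernstein's inequality for martingales, deviations of $H$ of order $n$ are exponentially unlikely. Since $\delta N\g{Q_k}\le H$, a small $\delta$ gives the upper bound on $\g{Q_k}$. The interval $[h-\delta,h]$ gives the lower bound.

Now choose $s$ so that $M$ is continuous at $he^{\pm s}$ and $he^sM(he^s)-he^{-s}M(he^{-s})<\varepsilon h/4$. By the first part, $\Omega\le\varepsilon h/2$ outside an exponentially unlikely event. Lemma~\ref{lem:log} and the inequality $f\ln(1/f)\le f\ln n+1/n$ give the other two bounds.
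\end{proof}

By polynomial approximation, the empirical law of the $m_i$ converges to $\nu_h$ at such fields, and any fixed deviation is exponentially unlikely.

Fix $r\ge1$ and a vertex $o$ of $G_N$. Let $U$ be the set of vertices at distance less than $r$ from $o$, and $S$ the set of those at distance exactly $r$. Let $B$ be the rooted hypergraph on $U\cup S$ formed by the edges that meet $U$, and let $|B|$ count its vertices and edges. Let $G'$ be the hypergraph induced outside $U$. Primes will denote quantities computed in $G'$. We use three standard facts.
\begin{itemize}
\item Given $B$, the hypergraph $G'$ is a copy of $G_{N-|U|}$. Its law is invariant under relabelling, so $S$ may be treated as a uniformly chosen tuple of distinct vertices of $G'$.
\item For fixed $r$, every exponential moment of $|B|$ is bounded uniformly in $n$ and $N$, by comparison with a branching process.
\item Uniformly in $N\ge n-\sqrt n$, the law of $B$ converges to that of the first $r$ generations $\mathbb T_r$ of a Galton--Watson hypertree. In this tree each vertex has $\mathrm{Poi}(p\gamma_p)$ child edges of size $p$, and each such edge brings $p-1$ children.
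\end{itemize}

Let $\Phi_B(y)$ be the value that $m_o$ takes when the Gibbs law of $(\sigma_j)_{j\in S}$ in $G'$ is replaced by the product law with means $y\in[0,1]^S$. If $B$ is a hypertree, $\Phi_B(y)$ is the root value $y_o$ obtained by applying the rule \eqref{cavity} from generation $r$ upwards. Put
\[
\chi_o^{(r)}=\sum_{i\notin U}K_{oi},\qquad\Xi=\sum_{j\ne l\in S}K'_{jl},\qquad\Theta=1+\sum_{j\in S}\chi'_j.
\]

\begin{lemma}[Cavity expansion]\label{lem:cavity}
For $A\subset U\cup S$, replacing the law of $(\sigma_j)_{j\in S}$ in $G'$ by the product of its marginals changes $\g{\sigma_A}$ by at most $e^{C|B|}\Xi$. Moreover
\begin{equation}\label{expansion}
\chi_o^{(r)}=\sum_{j\in S}\partial_j\Phi_B(m'_S)\,\chi'_j+R,\qquad|R|\le e^{C|B|}\max_{T\subset S}\big(|\partial_hc'_T|+\Theta c'_T\big).
\end{equation}
The first assertion also holds when $o$ is replaced by a fixed number of roots.
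\end{lemma}

\begin{proof}
Summing over the spins in $U$ gives $\g{\sigma_A}=\g f'/\g g'$. Here $f$ and $g$ depend only on the spins in $S$, $|f|\le g$, and $e^{-C|B|}\le g\le e^{C|B|}$. So $\g{\sigma_A}$ is a ratio of two linear forms in $v=(\g{\sigma_T}')_{T\subset S}$. Its first two derivatives are bounded by $e^{C|B|}$ on the convex set of all moment vectors. The product law has moment vector $v^0=v-(c'_T)_T$, so \eqref{cA} gives the first assertion.

The quantity $\chi_o^{(r)}$ is the derivative of $m_o$ with respect to the field outside $U$. Apply the chain rule at $v$ and at $v^0$, subtract, and use $|\partial_hv^0_T|\le\Theta$. This gives \eqref{expansion}.
\end{proof}

Suppose that $M$ is continuous at $h$. By Lemma~\ref{lem:apriori}, for each fixed shape of $B$ we have $\Xi\to0$ in probability, and the $m'_j$, $j\in S$, are asymptotically independent with law $\nu_h$. Taking $r=1$ in Lemma~\ref{lem:cavity} yields
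\begin{equation}\label{fixed}
\nu_h=\cT_h\nu_h\qquad\text{at every continuity point of }M.
\end{equation}

\subsection{Linear stability: Proof of Theorem \ref{thm:singular}}

Each map $F=F_p$ in \eqref{operator} sends $[0,1]$ into itself and is increasing and concave. From $F'(y)=\tau_p(1-Y^2)/(1+Y\tau_py)^2$ we get
\begin{equation}\label{F}
0\le F'\le t,\qquad|F''|\le2F'.
\end{equation}
Let $L=2/(1-t)$, and let $\cC$ be the convex cone of positive functions on $[0,1]$ whose logarithm is $L$-Lipschitz. Since $Lt+2=L$, the operator $\cL_{h,\nu}$ preserves $\cC$ whenever $\nu\ne\delta_0$. Schauder's theorem, applied to $\psi\mapsto\cL_h\psi/(\cL_h\psi)(0)$ on the compact convex set $\{\psi\in\cC:\psi(0)=1\}$, gives an eigenfunction $\psi_h\in\cC$ with $\psi_h(0)=1$. As $e^{-L}\le\psi_h\le e^L$ and $\cL_h$ is positive, the eigenvalue is $\rho(h)$.

We need two further properties. First, $Y$ is uniformly Lipschitz in $h$ and in each input, and the number of inputs has finite mean. Coupling the inputs therefore gives, for $\psi\in\cC$,
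\begin{equation}\label{lip}
W_1(\cT_h\nu,\cT_{\tilde h}\tilde\nu)+\frac{\|\cL_{h,\nu}\psi-\cL_{\tilde h,\tilde\nu}\psi\|_\infty}{\psi(0)}\le C\big(|h-\tilde h|+W_1(\nu,\tilde\nu)\big),
\end{equation}
where $W_1$ is the Wasserstein distance. Second, suppose that the inputs $y_j$ of \eqref{cavity} carry bounded marks $z_j$, the pairs being independent copies of $(y,z)$. The Poisson identity $\E[d\,f(d-1)]=(\E d)\,\E f(d)$ gives
\begin{equation}\label{mecke}
\E\Big[\psi(Y)\sum_jz_j\frac{\partial Y}{\partial y_j}\Big]=\E\big[z\,(\cL_{h,\nu}\psi)(y)\big].
\end{equation}

A positive fraction of the vertices are isolated. Hence $\nu_h(\{\tanh h\})\ge c$, and
\begin{equation}\label{slope}
M(h_+)-M(h_-)\ge c(h_+-h_-)\qquad\text{for }h_-<h_+\text{ in }I.
\end{equation}

\begin{lemma}[Linear response]\label{lem:response}
Let $h$ and $h_-<h_+$ be continuity points of $M$ in $I$. Couple $y^\pm\sim\nu_{h_\pm}$ so that $y^-\le y^+$, and put
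\[
\ell(\psi)=\E\int_{y^-}^{y^+}\psi(y)\,dy,\qquad\kappa=|M(h_+)-M(h)|+|M(h_-)-M(h)|.
\]
Then $\ell(1)=M(h_+)-M(h_-)$, and for every $\psi\in\cC$,
\begin{equation}\label{response}
\Big|\ell(\psi-\cL_h\psi)-(h_+-h_-)\int(1-y^2)\psi\,d\nu_h\Big|\le C\kappa\,\psi(0)\,\ell(1).
\end{equation}
In particular, with $\theta=(h_+-h_-)/(M(h_+)-M(h_-))$,
\begin{equation}\label{gap}
c\theta-C\kappa\le1-\rho(h)\le C\theta+C\kappa.
\end{equation}
\end{lemma}

\begin{proof}
Put $y^s=(1-s)y^-+sy^+$ and $h_s=(1-s)h_-+sh_+$. Let $Y_s$ be given by \eqref{cavity} with field $h_s$ and independent copies of $y^s$ as inputs, and let $\cL_{(s)}$ be the corresponding operator. By \eqref{fixed}, $Y_0$ and $Y_1$ have laws $\nu_{h_-}$ and $\nu_{h_+}$. Differentiate $\E\int_0^{Y_s}\psi$ in $s$ and use \eqref{mecke}:
\[
\ell(\psi)=\int_0^1ds\,\Big\{(h_+-h_-)\,\E\big[(1-Y_s^2)\psi(Y_s)\big]+\E\big[(y^+-y^-)(\cL_{(s)}\psi)(y^s)\big]\Big\}.
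\]
The laws $\nu_{h'}$ are stochastically ordered, so the law of $y^s$ is within $\kappa$ of $\nu_h$ in $W_1$. By \eqref{slope}, $|h_s-h|\le C\kappa$ and $h_+-h_-\le C\ell(1)$. By \eqref{lip} we may thus replace $\cL_{(s)}$ by $\cL_h$, and the law of $Y_s$ by $\nu_h$, at the cost stated in \eqref{response}.

For \eqref{gap} take $\psi=\psi_h$. Both $\ell(\psi_h)/\ell(1)$ and $\int(1-y^2)\psi_h\,d\nu_h$ lie between positive constants.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:singular}]
Suppose that $M$ increases by $\Delta\le c_0\sqrt\delta$ across a window of length $2\delta$ in $I$. For any three continuity points in the window, $\kappa\le2\Delta\le2c_0^2\,\delta/\Delta$. Choose first $h_\pm$ with $h_+-h_-\ge\delta$, so that $\theta\ge\delta/\Delta$. If $c_0$ is small, the left inequality in \eqref{gap} gives
\[
1-\rho(h)\ge c\delta/(2\Delta)
\]
at every continuity point $h$ of the window. Decreasing $c_0$ if necessary, the right inequality then gives $\theta\ge c'\delta/\Delta$ for \emph{every} pair of continuity points $h_\pm$ in the window. Since $M$ is monotone and its continuity points are dense, $M$ is Lipschitz on the open window. So \eqref{fixed} and $\rho(h)<1$ hold at all points of the open window.

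At such a point $\psi=\sum_s\cL_h^s1$ belongs to $\cC$ and satisfies $\psi-\cL_h\psi=1$. By \eqref{response}, $(M(h_+)-M(h_-))/(h_+-h_-)$ tends to the right side of \eqref{susc} as $h_-$ and $h_+$ jointly tend to $h$. This proves \eqref{susc} and the continuity of $M'$, hence (i).

A regular field satisfies the hypothesis of (i) for some small $\delta$. This proves (iii) and shows that the regular fields form an open set. Finally apply (i) to a slightly larger interval. For small $\delta$, $M$ increases by more than $c_0\sqrt\delta$ across $[h-\delta,h+\delta]$ at every singular $h\in I$. Since $0\le M\le1$, at most $1/(c_0\sqrt\delta)$ of these windows can be disjoint. This proves (ii).
\end{proof}

\subsection{Decay of correlations}\label{sec:decay}

From now on $h$ is a fixed regular field and $\rho=\rho(h)<1$. We first estimate derivatives on the tree, then transfer the estimate to $G$, and then deduce that the quantities needed for Theorem~\ref{thm:clt} are local.

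\subsubsection{Step 1: Estimates on the tree}

Put independent values of law $\nu_h$ on generation $r$ of $\mathbb T_r$, and compute the other values $y_v$ by \eqref{cavity}. By \eqref{fixed}, given the first $s$ generations, the values on generation $s$ are independent with law $\nu_h$. For a descendant $v$ of $u$, let $w_{u,v}(y)$ be the derivative $\partial y_u/\partial y_v$ evaluated at $y_v=y$. The function $w_{u,v}$ does not depend on the subtree of $v$. It is the derivative of a composition of increasing concave maps satisfying \eqref{F}, so
\[
0\le w_{u,v}(y)\le\bar w_{u,v}:=w_{u,v}(0)\le1.
\]
The chain rule and the Poisson identity give, by induction on the depth $|v|=s$,
\begin{equation}\label{many}
\E\sum_{|v|=s}w_{o,v}(y)=(\cL_h^s1)(y),\qquad\text{so that}\qquad b_s:=\E\sum_{|v|=s}\bar w_{o,v}\le e^L\rho^s.
\end{equation}
We also need the second-moment estimate
\begin{equation}\label{eta}
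\eta_r:=\E\sum_{|j|=|l|=r}\ \sup_{y_j,y_l}\ \frac{\partial y_o}{\partial y_j}\frac{\partial y_o}{\partial y_l}\le C\rho^r.
\end{equation}
The terms $j=l$ contribute at most $b_r$. If $j\ne l$, let $v$ be their last common ancestor, and let $v_j\ne v_l$ be the children of $v$ on the two paths. The summand is at most $\bar w_{o,v}\bar w_{v_j,j}\bar w_{v_l,l}$, and these three factors depend on disjoint parts of the tree. The number of children has a finite second moment, so these terms contribute at most $C\sum_{s<r}b_sb_{r-s-1}^2\le C\rho^r$. This proves \eqref{eta}.

\subsubsection{Step 2: Transfer to the finite hypergraph}

\begin{proposition}[Summability of correlations]\label{prop:decay}
At a regular field, $\E\chi_o^2\le C$ in both $G$ and $G_{n-1}$. In $G$ we have, for every $r\ge1$,
\[
\limsup_n\E\big(\chi_o^{(r)}\big)^2\le C\rho^r.
\]
\end{proposition}

\begin{proof}
Let $a_N=\E\chi_o^2$ in $G_N$, and $\bar a_N=1+\max\{a_{N'}:N-\ln n\le N'<N\}$. Fix $r$. We claim that uniformly in $n-\sqrt n/2\le N\le n$,
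\begin{equation}\label{recursion}
\E\big(\chi_o^{(r)}\big)^2\le(2\eta_r+o(1))\,\bar a_N\qquad\text{in }G_N.
\end{equation}
The event $|B|>\ln n$ has probability $o(n^{-2})$, and the exceptional events of Lemma~\ref{lem:apriori} for $G'$ are exponentially unlikely. All susceptibilities are at most $n$, so these events contribute $o(1)$, and we discard them. Write \eqref{expansion} as $\chi_o^{(r)}=V+R$.

\emph{The remainder.} By \eqref{cA} we have $|R|\le e^{C|B|}\Theta$. By \eqref{cA} and Lemma~\ref{lem:apriori} we also have $|R|\le\varepsilon e^{C|B|}(n\Xi+1)$, for any fixed $\varepsilon>0$ and large $n$. Multiplying the two bounds,
\[
R^2\le\varepsilon e^{C|B|}\,\Theta\,(n\Xi+1).
\]
Take $i,j,l\in S$ with $j\ne l$. One of $j,l$ differs from $i$, say $l$. Averaging over the position of $l$ in $G'$ replaces $K'_{jl}$ by at most $2\chi'_j/n$. Hence $\E[n(1+\chi'_i)K'_{jl}\mid B]\le4\bar a_N$. It follows that $\E R^2\le C_r\varepsilon\bar a_N$. As $\varepsilon$ is arbitrary, $\E R^2=o(1)\bar a_N$.

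\emph{The main term.} We always have $\E[V^2\mid B]\le e^{C|B|}\bar a_N$. If $B$ is a hypertree, then
\[
V^2\le\sum_{j,l\in S}\chi'_j\chi'_l\,g_{jl},\qquad g_{jl}=\sup_{y_j,y_l}\partial_j\Phi_B\,\partial_l\Phi_B,
\]
where the continuous function $g_{jl}$ is evaluated at $m'_{S\setminus\{j,l\}}$. Condition on $G'$ and on the positions of $j,l$, and average over the positions of the other vertices of $S$. For a fixed shape of $B$, Lemma~\ref{lem:apriori} shows that this replaces $g_{jl}$ by its integral against independent samples of $\nu_h$, up to $o(1)$. Also $\E[\chi'_j\chi'_l\mid B]\le\bar a_N$. Since $B$ converges in law to $\mathbb T_r$ with bounded exponential moments, $\E V^2\le(\eta_r+o(1))\bar a_N$. This proves \eqref{recursion}.

Now use \eqref{eta} to choose $r$ with $4\eta_r<1/2$. From $\chi_o\le|U|+\chi_o^{(r)}$ we obtain $a_N\le C+\bar a_N/2$. Iterate this $\lceil2\log_2n\rceil$ times, starting from $N\ge n-\ln n$, and finish with the trivial bound $a_{N'}\le n^2$. The sizes stay above $n-\sqrt n/2$, and we get $a_N\le C$ for all $N\ge n-\ln n$. So $\bar a_n\le C$. The second assertion now follows from \eqref{recursion} and \eqref{eta}, with $r$ arbitrary.
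\end{proof}

\subsubsection{Step 3: Locality}

A random variable attached to a fixed number of marked vertices is \emph{quasi-local} if, for every $\varepsilon>0$, it is eventually within $\varepsilon$ in $L^2$ of a bounded function of the isomorphism class of a neighbourhood of these vertices. The function and the radius may depend on $\varepsilon$ but not on $n$.

The square of a quasi-local variable is uniformly integrable. Its average over all positions of the marked vertices converges in $L^1$ to a constant, because the neighbourhoods of two independently chosen tuples are asymptotically independent.

Fix a non-zero vector $(\alpha_1,\dots,\alpha_{\bar k})$ and put
\[
\xi_i=\sum_k\alpha_k\sigma_i^{(1)}\cdots\sigma_i^{(k)},\qquad\phi(y)=\sum_k\alpha_ky^k,\qquad H(G)=\sum_i\phi(m_i).
\]
Constants may now depend on this vector. For a function $f$ of the hypergraph write $D_Xf=f(G\cup\{X\})-f(G\setminus\{X\})$.

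\begin{lemma}[Locality of the responses]\label{lem:local}
At a regular field, $\sum_j\g{\xi_o;\xi_j}$ is quasi-local, and so is $D_XH$ for $|X|\in\cP$. The approximating functions are determined by the model, $h$ and $\nu_h$.
\end{lemma}

\begin{proof}
We first show that a bounded function of the radius-$s$ neighbourhood and of the Gibbs marginal on it, continuous in the marginal, is quasi-local. Take $r>s$. By Lemma~\ref{lem:cavity}, the radius-$r$ neighbourhood and this marginal converge jointly in law to those of a forest of copies of $\mathbb T_r$ with independent boundary values of law $\nu_h$. On the forest the marginal is a continuous function of the values $y_v$ with $|v|=s$. By the Efron--Stein inequality and \eqref{many}, the variance of $y_v$ given the forest has mean at most $\E\sum_j\bar w_{v,j}^2\le b_{r-s}$. This tends to $0$ as $r\to\infty$. So we may replace each $y_v$ by its mean given the forest, which is a function of the radius-$r$ neighbourhood. This is the endogeny property of \cite{AlBa}.

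It remains to truncate the two sums. Lemma~\ref{lem:cov}, applied to the replicated ferromagnet, gives $|\g{\xi_o;\xi_j}|\le CK_{oj}$ for $j\ne o$. For $|X|=p$ and $i\notin X$, with brackets computed in $G\setminus\{X\}$, it gives
\begin{equation}\label{add}
0\le D_Xm_i=\frac{t_p\g{\sigma_i;\sigma_X}}{1+t_p\g{\sigma_X}}\le C\sum_{j\in X}K_{ij}.
\end{equation}
The law of $G\setminus\{X\}$ has density at most $2$ with respect to that of $G$, and $\Prob(X\in G)\to0$. By Proposition~\ref{prop:decay}, the vertices at distance at least $s$ contribute at most $C\rho^{s/2}+o(1)$ to either sum in $L^2$. The other vertices contribute a continuous function of the local Gibbs marginal. That function is bounded by a constant times the size of the neighbourhood, and this size has bounded moments.
\end{proof}

\subsection{Thermal fluctuations: Proof of Theorem \ref{thm:clt}(i)}

Let $\hat\xi_i=\xi_i-\g{\xi_i}$ and $W=n^{-1/2}\sum_i\hat\xi_i$. By Lemma~\ref{lem:local}, $\g{W^2}$ converges in $L^1$ to a constant $v$. By polarization, $v$ is the value at $(\alpha_k)$ of a quadratic form, which defines $\Sigma^{\rm th}$. The isolated vertices are independent of all the others and contribute a positive variance, so $v>0$. For $\xi_i=\sigma_i^{(1)}$, Lemma~\ref{lem:cavity} and \eqref{many} give
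\[
\lim_n\E\sum_{j\in U}K_{oj}=\E\sum_{|u|<r}w_{o,u}(y_u)(1-y_u^2)=\sum_{s<r}\int(1-y^2)\,\cL_h^s1\,d\nu_h.
\]
Letting $r\to\infty$ and using \eqref{susc} shows that $\Sigma^{\rm th}_{11}=M'(h)$.

Let $U_i$ be the set of vertices at distance less than $r$ from $i$, and put
\[
W_i=n^{-1/2}\sum_{j\in U_i}\hat\xi_j,\qquad\Gamma=n^{-1}\sum_i\sum_{j\in U_i}\hat\xi_i\hat\xi_j.
\]
Uniformly for $u$ in a bounded interval, Taylor expansion gives
\[
\g{We^{\ii uW}}=\ii u\g{\Gamma e^{\ii uW}}+n^{-1/2}\sum_i\g{\xi_i;e^{\ii u(W-W_i)}}+O\Big(n^{-3/2}\sum_i|U_i|^2\Big).
\]
On $[-\Lambda,\Lambda]^{\bar k}$, the multilinear extension of $e^{\ii u\hat\xi_j/\sqrt n}$ equals $1+\ii u\hat\xi_j/\sqrt n+O(1/n)$, with $\hat\xi_j$ real. Its modulus is $1+O(1/n)$ and its partial derivatives are $O(n^{-1/2})$. The product of these extensions over $j\notin U_i$ therefore has partial derivatives $O(n^{-1/2})$. By Lemma~\ref{lem:cov}, applied to real and imaginary parts, the middle term is at most $Cn^{-1}\sum_i\chi_i^{(r)}$ in modulus. The same quantity bounds $|\g\Gamma-\g{W^2}|$.

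Apply Lemma~\ref{lem:cov} also to the pairs of terms of $\Gamma$ that involve disjoint sets of vertices, and bound the other covariances by a constant. This gives
\[
\g{\Gamma;\Gamma}\le Cn^{-2}\max_i|U_i|^2\sum_i(1+\chi_i).
\]
The right side tends to $0$ in probability, since $\max_i|U_i|\le\ln n$ with high probability and $\E\chi_i\le C$.

Let $n\to\infty$ and then $r\to\infty$, using Proposition~\ref{prop:decay}. We find that $\varphi(u)=\g{e^{\ii uW}}$ satisfies $\varphi'(u)+uv\varphi(u)\to0$ in probability, locally uniformly in $u$. Hence $\varphi(u)\to e^{-vu^2/2}$ in probability. As $(\alpha_k)$ is arbitrary, (i) follows.\qed

\subsection{Disorder fluctuations: Proof of Theorem \ref{thm:clt}(ii)}

Let $G^s$ be obtained from $G$ by keeping each edge indicator with probability $s$ and resampling it otherwise. Expansion in the orthogonal product basis gives the standard identity
\begin{equation}\label{covid}
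\Cov(f,g)=\sum_X\pi_X(1-\pi_X)\int_0^1ds\,\E\big[D_Xf(G)\,D_Xg(G^s)\big].
\end{equation}
Put $W=(H-\E H)/\sqrt n$ and
\[
\Gamma=\frac1n\sum_X\pi_X(1-\pi_X)\int_0^1ds\,D_XH(G)\,D_XH(G^s).
\]
For fixed $s$, the pair $(G,G^s)$ is a sparse Erd\H os--R\'enyi hypergraph with coloured edges, and the law of large numbers for local functions applies to it. By Lemma~\ref{lem:local}, the average of $D_XH(G)D_XH(G^s)$ over $|X|=p$ converges in $L^1$ to a constant $e_p(s)$. Its $L^1$ norm is bounded uniformly in $s$. Therefore
\begin{equation}\label{vdis}
\Gamma\to v:=\sum_{p\in\cP}\gamma_p\int_0^1e_p(s)\,ds\quad\text{in }L^1,\qquad\E W^2=\E\Gamma\to v.
\end{equation}
This quadratic form in $(\alpha_k)$ defines $\Sigma^{\rm dis}$. For bounded $u$,
\[
\big|D_Xe^{\ii uW}-\ii un^{-1/2}e^{\ii uW}D_XH\big|\le Cn^{-1/2}|D_XH|\min\big(1,n^{-1/2}|D_XH|\big).
\]
Apply \eqref{covid} with $f=e^{\ii uW}$ and $g=W$. We have $\sum_X\pi_X=O(n)$, and $(D_XH)^2$ is uniformly integrable. By the Cauchy--Schwarz inequality the error terms add up to $o(1)$. Thus $\E[We^{\ii uW}]=\ii uv\,\E e^{\ii uW}+o(1)$ locally uniformly in $u$, and $W$ converges in law to $\mathcal N(0,v)$.

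It remains to show that $v>0$. The orthogonal expansion shows that $e_p(s)\ge0$. Quasi-locality shows that $e_p(s)\to e_p(1)=\lim\E(D_XH)^2$ as $s\uparrow1$. So $v=0$ would force $D_XH\to0$ in $L^2$.

Fix $p\in\cP$ and subtract a constant from $\phi$ so that $\phi(\tanh h)=0$. This does not change $D_XH$. For each $d\ge0$, the following event has positive limiting probability in $G\setminus\{X\}$: the component of one vertex of $X$ is a star of $d$ edges of size $p$ centred at that vertex, and the other vertices of $X$ are isolated. On this event adding $X$ creates a star with $d+1$ edges. By induction on $d$, $H$ would vanish on every star.

The centre of the $d$-star has magnetization $z_d=\tanh(h+du_0)$, where $u_0=\atanh(t_p\tanh^{p-1}h)>0$. Each leaf has magnetization $\beta_0+\beta_1z_d$, where $\beta_0\pm\beta_1=\tanh(h\pm\atanh(t_p\tanh^{p-2}h))$, so that $\beta_1>0$. We would get
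\[
\phi(z_d)/\phi(\beta_0+\beta_1z_d)=-d(p-1)\qquad\text{for all large }d.
\]
The left side is a non-zero rational function of $z_d$, hence asymptotic to a constant times an integer power of $1-z_d$. Since $1-z_d$ decays geometrically, it cannot grow linearly in $d$. So $v>0$.\qed

\subsection{The centring: Proof of Theorem \ref{thm:clt}(iii)}

Take $r=1$, so that $G'$ is a copy of $G_{n-1}$ independent of $B$. Let $\mu$ be the law of $m'_j$. For a function $\psi$ write $\hat\psi(y)=\int_0^y\psi$. We first show that
\begin{equation}\label{approx}
|\E\hat\psi(m_o)-\mu(\hat\psi)|+|\E\hat\psi(m_o)-(\cT_h\mu)(\hat\psi)|\le C\psi(0)/n\qquad\text{for }\psi\in\cC.
\end{equation}

With $g$ as in the proof of Lemma~\ref{lem:cavity}, we have $m_j-m'_j=\g{\sigma_j;g}'/\g g'$ for $j\ne o$. Lemma~\ref{lem:cov} gives $\sum_{j\ne o}|m_j-m'_j|\le e^{C|B|}\Theta$, which has bounded mean by Proposition~\ref{prop:decay}. Since $m_o$ and $m_j$ have the same law, this bounds the first term of \eqref{approx}.

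For the second term, $\E[\Xi\mid B]\le C|B|^2/n$. By Lemma~\ref{lem:cavity} we may therefore replace $m_o$ by $\Phi_B(m'_S)$. The $m'_j$ are increasing functions of independent edges, so they are associated by Harris' inequality. The Efron--Stein inequality, \eqref{add} and Proposition~\ref{prop:decay} give $\Var(\sum_jm'_j)\le Cn$. By symmetry $\Cov(m'_j,m'_l)\le C/n$ for $j\ne l$.

Let $x$ be an associated vector with values in $[0,1]$, and let $f$ have a Lipschitz gradient. Replacing $x_1$ by an independent copy changes $\E f(x)$, up to sign, by
\[
\int_0^1dz\,\Cov\big(\mathbf 1\{x_1>z\},\partial_1f(z,x_2,\dots)\big).
\]
By \eqref{newman} this is at most $\sum_{l>1}\|\partial_1\partial_lf\|_\infty\Cov(x_1,x_l)$ in modulus. Apply this to $f=\hat\psi\circ\Phi_B$, one coordinate at a time. It makes the $m'_j$ independent at a cost of at most $\psi(0)e^{C|B|}/n$. Finally, the shape of $B$ is within $O(1/n)$ of $\mathbb T_1$ in total variation. This proves \eqref{approx}.

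Put $\mu_s=(1-s)\nu_h+s\mu$ and $\bar\cL=\int_0^1ds\,\cL_{h,\mu_s}$. Differentiating $(\cT_h\mu_s)(\hat\psi)$ in $s$ gives the exact identity
\[
(\cT_h\mu-\nu_h)(\hat\psi)=(\mu-\nu_h)\big(\widehat{\bar\cL\psi}\big).
\]
By Lemma~\ref{lem:apriori}, $\mu\to\nu_h$. So \eqref{lip} gives $\bar\cL\psi_h\le\frac12(1+\rho)\psi_h$ for large $n$. For $\zeta\in\cC$ the function $\psi=\sum_s\bar\cL^s\zeta$ then belongs to $\cC$, with $\psi(0)\le C\zeta(0)$ and $\psi-\bar\cL\psi=\zeta$. By \eqref{approx},
\[
(\mu-\nu_h)(\hat\zeta)=(\mu-\cT_h\mu)(\hat\psi)=O(1/n).
\]
The function $ky^{k-1}$ is a difference of two elements of $\cC$. One more use of \eqref{approx} gives $\E m_o^k=q_k(h)+O(1/n)$.

This proves (iii). The last assertion of the theorem follows from (i)--(iii), because the limit in (i) does not depend on $G$.\qed

\appendix
\section{On general ferromagnets: Proof of Theorem \ref{thm:cube}}

\subsection{The upper bound}

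Let $f(h)=\g{Q_k}$ and $\bar f(h)=\delta^{-1}\int_h^{h+\delta}f$. As $f$ is non-decreasing with values in $[0,1]$, we have $\bar f\ge f$ and $\int_0^1(\bar f-f)\,dh\le\delta$. By GKS,
\[
0\le\frac{\partial\bar f}{\partial J_X}\le\frac k{n\delta}\big(\g{\sigma_X}_{h+\delta}-\g{\sigma_X}_h\big).
\]
The last bracket lies in $[0,1]$ and has integral at most $\delta$. Hence $\bar f$, as an element of $L^2([0,1],dh)$, is Lipschitz in each $J_X$ with constant $k/(n\sqrt\delta)$. The Efron--Stein inequality gives $\int_0^1\Var\bar f\,dh\le k^2C_P/(n\delta)$. Therefore
\[
\int_0^1dh\,\E|f-\E f|\le2\delta+k\sqrt{C_P/(n\delta)},
\]
and we choose $\delta=(k^2C_P/n)^{1/3}$. For the thermal part we use the bound $\g{Q_k;Q_k}\le(k/n)\,\partial_h\g{Q_1}$ of \cite[Section 3.2]{BCM}. Its integral is at most $k/n$, and the Cauchy--Schwarz inequality finishes the proof.

\subsection{The lower bound}

We build blocks of size $b$ with a first-order transition whose location fluctuates by $b^{-1/2}$. We then shift about $\sqrt b$ of them so that their transition windows cover an interval.

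\emph{A mean-field gap.} Let $\Psi_h(x)=x^3/2+hx-\int_0^x\atanh$ on $[-1,1]$, and let $x_*=1/\sqrt3$. Since $\Psi_h''(x_*)=\sqrt3-3/2>0$, the point $x_*$ is never a maximizer. The only maximizer of $\Psi_0$ is $0$, so for some $h_0\in(0,1)$ all maximizers of $\Psi_{h_0}$ lie below $x_*$. All maximizers of $\Psi_1$ are at least $\tanh1>x_*$. By compactness there are $a,\varepsilon>0$ such that $\Psi_h(x)\le\max\Psi_h-5\varepsilon$ in each of the following cases:
\begin{equation}\label{cases}
h\in[h_0,1],\ |x-x_*|\le2a;\qquad h=h_0,\ x\ge x_*-2a;\qquad h=1,\ x\le x_*+2a.
\end{equation}

\emph{One block.} On $b$ spins draw $db$ independent uniform triples $(i,j,l)$. If the constant $d$ is large, Hoeffding's inequality and a union bound show that some outcome satisfies
\begin{equation}\label{uniform}
\Big|\frac1{2d}\sum_{(i,j,l)}\sigma_i\sigma_j\sigma_l-\frac b2Q_1^3\Big|\le\varepsilon b\qquad\text{for all }\sigma.
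\end{equation}
Fix such an outcome and give each triple the coupling $1/(2d)$. Add independent fields $g_i$ with density $(2/\varepsilon)\sin^2(\pi x/\varepsilon)$ on $[0,\varepsilon]$. The Hamiltonian is within $2\varepsilon b$ of the mean-field one. By Stirling's formula, the values of $Q_1$ listed in \eqref{cases} have Gibbs probability $o(1)$, uniformly in $g$.

Write $M_b(h)=\g{Q_1}$. For large $b$ we get $M_b(h_0)<x_*-a$ and $M_b(1)>x_*+a$. Whenever $|M_b-x_*|\le a$ we also get $\partial_hM_b=b\g{Q_1;Q_1}\ge ba^2/2$. Let $h^*(g)$ be the unique solution of $M_b(h)=x_*$. Then
\[
M_b(h)\ge x_*+a\ \text{ for }h\ge h^*+\frac2{ab},\qquad M_b(h)\le x_*-a\ \text{ for }h\le h^*-\frac2{ab}.
\]

Adding $s$ to every $g_i$ lowers $h^*$ by exactly $s$. The square root of the density of $g_i$ is Lipschitz with compact support. By the Hellinger bound for product measures, this shift changes the law of $g$ by at most $C|s|\sqrt b$ in total variation. So the distribution function of $h^*$ is $C\sqrt b$-Lipschitz. Let $h_b\in[h_0,1]$ be a median of $h^*$. For a small constant $c_1\le h_0$ and all $|h-h_b|\le c_1/\sqrt b$, each of the events $M_b(h)\ge x_*+a$ and $M_b(h)\le x_*-a$ has probability at least $1/3$. Thus
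\begin{equation}\label{anti}
\sup_x\Prob(|M_b(h)-x|<a)\le2/3\qquad\text{for }|h-h_b|\le c_1/\sqrt b.
\end{equation}

\emph{Many blocks.} Take $b=\lfloor n^{2/3}\rfloor$ and $\lfloor\sqrt b\rfloor$ independent blocks, and leave the other spins isolated. Give block $j=0,1,\dots$ the additional non-negative field $h_b-h_0+jc_1/\sqrt b$. The couplings are independent and non-negative, with total variance at most $\varepsilon^2n$. For every $h\in[h_0-c_1/2,h_0]$ some block is in the window \eqref{anti}. That block enters $\g{Q_1}$ with weight $b/n$. Conditioning on the other blocks completes the proof.\qed

\medskip\noindent\textbf{Remark:} Consider the Erd\H os--R\'enyi model with $\cP=\{3\}$, $J_3=1/(2\gamma_3)$ and $\gamma_3$ large. By Bernstein's inequality it satisfies the analogue of \eqref{uniform} with high probability. Hence $M(h_0)\le x_*-2a$ and $M(1)\ge x_*+2a$. At a continuity point of $M$, Lemma~\ref{lem:apriori} shows that $Q_1$ concentrates at $M(h)$, so $|M(h)-x_*|\ge2a$ at such points of $[h_0,1]$. Thus $M$ jumps in $[h_0,1]$ along every admissible sequence, and the singular set is not empty.

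\end{document}
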